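# Near-Optimal Learning in Polynomially Many Steps in Stochastic Games without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent plays an unknown zero-sum stochastic game, without resets, against an adversary who knows it. Nothing is assumed about ergodicity or mixing, so mistakes may be irreversible and the value may be out of reach. We prove a speed-up theorem. Whatever long-run returns some learning policy secures across a product class of games, another policy secures, up to an $\epsilon$-perturbation of the return and of the game, at every horizon beyond a polynomial in $1/\epsilon$ and $1/\gamma$. Here $\gamma$ bounds the positive transition probabilities from below, and the degree depends only on the numbers of states and actions. We also prove that under every prior on games, discrete or continuous, one policy is near-optimal at all large horizons. In other words, the learner's uniform maxmin always exists.

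## 1 Introduction

In a zero-sum stochastic game, an *agent* and an *adversary* move simultaneously, and their moves determine the distribution of the next state. We study an agent who does not know these distributions, plays a single unending run, and cares about its average reward.

Building on Kearns and Singh [12], Brafman and Tennenholtz [6] showed that such an agent can approach the value in polynomial time if the game is ergodic and the agent alone controls the transitions. They identified two obstacles. The adversary can conceal parts of the game indefinitely, and an ignorant agent cannot tell which absorbing set its actions lead to. They overcame the first and excluded the second by assumption. Later work dropped the single controller and improved the rates, but it relies on ergodicity [7], on bounded diameter or span [11, 19], or on resets [13].

We treat both obstacles together. Optimistic exploration may now walk into a trap, and in general no learner attains the value. It remains to ask how much a learner can secure, and how soon. One might expect the best attainable performance to require arbitrarily long waiting, since the adversary decides when information is released. We show that polynomially many steps suffice when the agent's prior knowledge about different transitions is unrelated. Under an arbitrary prior, some finite number of steps suffices.

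The closest results concern games with incomplete information. The uninformed player's maxmin exists in variants of the Big Match [18] and in single-controller games [15]. Ziliotto [20] treats the limit value and the informed player's guarantee in absorbing games. These papers allow unobserved payoffs, which we do not, but they have finitely many possible games and known transitions of a special form. Finite lists of unknown transition laws have been studied without an adversary [5]. We allow arbitrary unknown transitions and a continuum of possible games. Our polynomial bounds depend neither on the number of games nor on how distinguishable they are.

Several tools are borrowed. Examining a point where two value functions differ most is standard for repeated games [16], and combining this with a quadratic penalty comes from viscosity solutions [8]. Splitting a prior is due to Aumann and Maschler [1]. We also use the algebraic method of Bewley and Kohlberg [4] and the varying discount rate of Mertens and Neyman [14].

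Sections 2 and 3 give the model and the measure of performance, and Section 4 states the results. Sections 5 and 6 develop the two parts of the argument. Section 7 combines them into a policy, and Section 8 concludes. Appendix A contains two auxiliary results.

## 2 Preliminaries

**Definition 1** *Fix a set $S$ of $N$ states, action sets $A$ and $B$ of size $k$, and a reward $r:S\to[0,1]$. An* entry *is a triple $e\in E=S\times A\times B$. A* game *$\theta$ assigns to each entry a distribution $\theta_e$ over next states. We write $\|\theta-\theta'\|=\max_{e,s}|\theta_e(s)-\theta'_e(s)|$, and $\Theta_\gamma$ for the games with no transition probability in $(0,\gamma)$. A* product class *is a set of games of the form $\prod_e\mathcal C_e$.*

Both players observe all past states and actions. Unknown random payoffs from a finite set are covered by routing each transition through an extra state that records and pays the payoff. Constants, including those in $O(\cdot)$, depend only on $N$ and $k$.

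A policy $\pi$ of the agent may use private randomness. By Kuhn's theorem it is equivalent to a map from histories to mixed actions, and $\pi|h$ denotes its continuation after history $h$. The letter $\rho$ denotes a deterministic policy of the adversary. Let $R_T(\theta,s,\pi,\rho)$ be the expected average reward over $T$ steps from $s$.

Let $p$ be a finite Borel measure on games, with mass $|p|$. It is a *prior* if $|p|=1$. We write $fp$ for the measure with density $f$ with respect to $p$. A *reply* is a measure $\nu$ on pairs $(\theta,\rho)$ with first marginal $p$. It describes a randomizing adversary who knows $\theta$. Define

$$U_\pi(p,s)=\inf_\nu\limsup_{T\to\infty}\int R_T(\theta,s,\pi,\rho)\,d\nu,\qquad U(p,s)=\sup_\pi U_\pi(p,s).$$

Any function $F(p,s)$ is extended to entries by $F(p,e)=\sum_{s'}F(\theta_e(s')p,\,s')$.

We call a functional $F$ *convex* if $F(p)\le\mathbb E_*F(p_\zeta)$ whenever $p$ is the mean of a random measure $p_\zeta$ of bounded mass. Here $\mathbb E_*$ is the supremum of the expectations of measurable minorants. Sums and suprema preserve convexity. On priors, so does squaring a nonnegative functional.

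**Lemma 1** *(a) $U_\pi(\cdot,s)$ and $U(\cdot,s)$ are positively homogeneous, monotone and convex, with values in $[0,|p|]$. Hence they are subadditive and Lipschitz in total variation.*

*(b) Fix $\pi$, $\rho$ and a bounded stopping rule. Let $h$ range over the stopped histories, with last states $s_h$ and probabilities $\Pr_\theta(h)$. Then*
$$U_\pi(p,s)\le\sum_hU_{\pi|h}\big({\Pr}_\theta(h)\,p,\ s_h\big).$$

**Proof:** Homogeneity and the bounds are clear. Monotonicity follows by reweighting a reply by a density. For convexity we use a selection theorem [3, Propositions 7.47 and 7.50]: the infimum of a bounded Borel function over the nonempty sections of a Borel set is universally measurable, and has universally measurable $\delta$-minimizers. Thus $\delta$-optimal replies for the $p_\zeta$ can be selected measurably. Their mean is a reply for $p$, and Fatou's lemma applies.

For (b), the adversary follows $\rho$ until it stops, and then uses a $\delta$-optimal reply for $\Pr_\theta(h)p$, conditioned on $\theta$. A bounded number of initial steps does not affect the upper limit. ∎

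## 3 The Measure of Performance

Since the value may be unattainable, we compare learners with other learners. Fix the initial state $s$. The *long-run guarantee* of $\pi$ in $\theta$ is

$$G_\pi(\theta)=\inf_\rho\liminf_{T\to\infty}R_T(\theta,s,\pi,\rho).$$

Under a prior the benchmark is $U(p,s)$. Neither benchmark limits how long the competing learner may take. By Fatou's lemma, for finitely supported $p$,

$$U(p,s)\ge\sum_\theta p(\theta)G_\pi(\theta).\tag{1}$$

Three observations limit what can be proved about time.

1. Even a known Markov chain may need about $1/\gamma$ steps.
2. Even a known deterministic game may need $2^{k^{\Omega(N)}}$ steps to approach its value [9]. So the degree of our polynomial must grow with $N$.
3. Suppose the agent may toss a coin repeatedly before passing through one of two one-way doors, leading to permanent rewards 1 and 0. The coin has bias $\frac12\pm\delta$, and the sign tells which door is good. A patient agent earns nearly 1 in both games, but doing so takes order $\delta^{-2}$ steps.

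The last example explains the neighborhood in Theorem 1 and the independence assumption for the polynomial bound in Theorem 2.

## 4 The Main Theorems

Throughout, $0<\epsilon,\gamma\le\frac12$, and $c$ denotes a suitable constant.

**Theorem 1** *Let $\mathcal C\subseteq\Theta_\gamma$ be a product class and let $\pi$ be any policy. There is a policy $\pi'$ such that for all $P\in\mathcal C$, all $\rho$ and all $T\ge(\epsilon\gamma)^{-c}$,*
$$R_T(P,s,\pi',\rho)\ \ge\ \inf\{G_\pi(\theta):\theta\in\mathcal C,\ \|\theta-P\|\le\epsilon\}-\epsilon .$$

Let $\mathrm{val}(\theta)$ be the undiscounted value of $\theta$ from $s$. The loss that no learner can avoid on $\mathcal C$, however patient, is $\mathrm{Reg}(\mathcal C)=\inf_\pi\sup_{\theta\in\mathcal C}[\mathrm{val}(\theta)-G_\pi(\theta)]$.

**Corollary 1** *For every product class $\mathcal C\subseteq\Theta_\gamma$, some policy has $R_T\ge\mathrm{val}(P)-\mathrm{Reg}(\mathcal C)-\epsilon$ in every $P\in\mathcal C$, against every adversary, for all $T\ge(\epsilon\gamma)^{-c}$.*

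**Proof:** If the transition probabilities of two games agree within a factor $1+\delta$, their values differ by $O(\delta)$ [17]. Apply Theorem 1 to a nearly optimal $\pi$, with accuracy a small constant times $\epsilon\gamma$. ∎

**Theorem 2** *For every prior $p$ on games there are a policy $\pi$ and a time $T_0$ such that*
$$\int R_T(\theta,s,\pi,\rho)\,d\nu\ \ge\ U(p,s)-\epsilon$$
*for every reply $\nu$ and every $T\ge T_0$. If the $\theta_e$ are independent under $p$ and $p(\Theta_\gamma)\ge1-\epsilon/2$, one can take $T_0=(\epsilon\gamma)^{-c}$.*

By the definition of $U$, the adversary can hold any policy below $U(p,s)+\epsilon$ at all large horizons. So Theorem 2 says that the uniform maxmin exists and equals $U$. For fixed independent Dirichlet priors, $T_0$ is polynomial in $1/\epsilon$.

Both theorems follow from a result about agents who receive late advice. A *cell of order $\ell$* is a product of intervals $[i2^{-\ell},(i+1)2^{-\ell})$. A *step function* maps $\Theta_\gamma$ to the rationals in $[0,1]$ and is constant on the cells of some order.

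**Definition 2** *An $(\ell,M)$-*advised policy *with label $\theta$, written $\pi^\theta$, is told the order-$\ell$ cell of $\theta_e$ once $e$ has been played $M$ times. It has no other access to the label.*

*Given $\Delta$ and $c_0$, let $Z_j(s)$ be the set of step functions $z$ for which there is an $\ell$ such that, for every $M$, some $(\ell,M)$-advised policy satisfies*
$$T\cdot R_T(P,s,\pi^\theta,\rho)\ \ge\ Tz(\theta)-j(M/\Delta)^{c_0}$$
*for all $T$, all $\rho$, and all $\theta,P\in\Theta_\gamma$ with $\|\theta-P\|\le\Delta$. Put $W_j(p,s)=\sup_{z\in Z_j(s)}\int z\,dp$.*

The sets $Z_j(s)$ are countable, contain 0, increase with $j$, and are closed under rational convex combinations.

**Theorem 3** *There is a constant $c_0$ such that for all $\epsilon,\gamma$ there is $\Delta\in[(\epsilon\gamma)^c,\epsilon]$, with $J=1/\Delta$ an integer, for which $W_J(p,s)\ge U(p,s)-\epsilon$ for all states $s$ and priors $p$ on $\Theta_\gamma$.*

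The proof rests on two ideas.

1. If the theorem fails, we examine a prior at which a perturbation of $U-W_j$ is nearly largest. The perturbation contains the *squares of the value functions themselves*. This supplies curvature in the few directions that matter, at a cost independent of the number of games (Section 5).
2. At this prior the problem resembles a finite local game. An algebraic argument shows that if the adversary cannot cheaply limit the number of samples of almost known entries to a fixed polynomial, it cannot cheaply limit it at all. This is why arbitrarily late advice is enough (Section 6).

## 5 Global Analysis: The Hardest Prior

All measures now live on $\Theta_\gamma$. Put $n=N+|E|$ and

$$\eta=\epsilon/c_1,\qquad \sigma_0=1/\lceil c_2/(\eta\gamma)\rceil,\qquad\sigma_{l+1}=\sigma_l^d,\qquad\Delta=\sigma_{n+1}.$$

The constants $c_1,c_2$ and the integer $d$ are taken sufficiently large, in this order. No $O(\cdot)$ in the proof of Theorem 3 depends on them or on $c_0$.

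We first smooth $U$. Taking the supremum over bounded Borel $\tau\ge0$, let

$$V(p,s)=\sup_\tau\Big[U(\tau p,s)-\frac1\eta\int(\tau-1)^2dp\Big].$$

Then $V$ is convex and $U\le V\le(1+\eta)|p|$. By Lemma 1, clipping $\tau$ to $[1,1+\eta/2]$ does not decrease the bracket. So we may write $\tau=1+\eta u/2$ with $0\le u\le1$. The bracket then equals $D^u(p,s)+\int\tilde u\,dp$, where

$$D^u(p,s)=U(\tau p,s)-\int\tau u\,dp,\qquad\tilde u=u+\eta u^2/4.$$

Call $u$ *$\delta$-optimal* at $(p,s)$ if the bracket is within $\delta$ of $V(p,s)$.

**Lemma 2** *Let $p$ be a prior and let $u$ be $\delta$-optimal at $(p,s)$, with $0<\delta\le1$. For $0\le q\le p$ and $0\le\omega\le1$,*
$$D^u(q,s)\ge-5\sqrt\delta/\eta,\qquad D^u(p-\omega q,s)\le6\sqrt\delta/\eta+4\omega^2|q|/\eta .$$

**Proof:** For $|\omega|\le1$, compare $\tau$ with $\tau(1-\omega\,dq/dp)$. Expanding the square and using $\tau\le2$ gives
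$$D^u(p-\omega q,s)\le D^u(p,s)+\delta+4\omega^2|q|/\eta.$$
With $q=p$ and $\omega=\pm\sqrt\delta$, homogeneity yields $|D^u(p,s)|\le5\sqrt\delta/\eta$. This proves the second inequality. For the first, use $D^u(p,s)\le D^u(p-\omega q,s)+\omega D^u(q,s)$ with $\omega=\sqrt\delta$. ∎

We need two more kinds of guarantee. Let $Z_j(e)$ consist of the functions $\sum_{s'}\theta_e(s')z_{s'}(\theta)$ with $z_{s'}\in Z_j(s')$. Let $Z_j(e,s)$ consist of the functions that agree with a member of $Z_j(s)$ on each cell of $\theta_e$, for cells of some order. For $i\in I=S\cup E\cup(E\times S)$, put $W_j(p,i)=\sup_{z\in Z_j(i)}\int z\,dp$. For entries this agrees with the earlier convention.

The *checkpoints of scale $l$* are the $\sigma_l^{-3}$ multiples of $\sigma_l^3J$ in $[0,J)$. For a prior $p$, define

$$H(p)=\sum_sV(p,s)^2+\sum_{e,s}\Big(\int\theta_e(s)\,dp\Big)^2+\sum_{l=0}^n\sigma_l^3\sum_{\substack{j\text{ a checkpoint}\\ \text{of scale }l}}\ \sum_{i\in I}W_j(p,i)^2.$$

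This functional is convex, and its coefficients sum to $O(1)$. Let $K(p)$ be the set of entries $e$ for which $\theta_e$ is $p$-almost surely constant. For $0\le j\le J$, put

$$\Psi(p,s,j)=V(p,s)-W_j(p,s)+\eta H(p)+\eta|K(p)|+2j\Delta.$$

**Assume that Theorem 3 fails.** Then $\sup\Psi\ge2+\epsilon$. Choose $(p_0,s_0,j_0)$ within $\Delta$ of the supremum, and put $m=V(p_0,s_0)-W_{j_0}(p_0,s_0)$. We have $j_0\ge1$ and $\epsilon-O(\eta)\le m\le2$. For every prior $p$,

$$W_j(p,s)\ge V(p,s)-m+\eta\big(H(p)-H(p_0)\big)+\eta\big(|K(p)|-|K(p_0)|\big)-2(j_0-j)\Delta-\Delta.\tag{2}$$

Fix a $\Delta$-optimal $u$ at $(p_0,s_0)$ and write $D=D^u$. A bar will denote the mean under $p_0$.

Consider the $n$ numbers
$$V(p_0,s)-D(p_0,s)-\int\tilde u\,dp_0\quad(s\in S),\qquad\sum_s\mathrm{Var}_{p_0}\theta_e(s)\quad(e\in E).$$
One of the $n+1$ intervals $(\sigma_{l+1},\sigma_l]$ contains none of them. Fix this $l$ and put $\sigma=\sigma_l$.

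Let $C$ be the set of states whose number is at most $\sigma^d$. Then $s_0\in C$, and Lemma 2 applies at every state of $C$ with $\delta=\sigma^d$. An entry is *unknown* if its number exceeds $\sigma$, *known* if it is in $K(p_0)$, and *almost known* otherwise.

We write $o(1)$ for a quantity of absolute value at most $\sigma^{d/3-O(1)}$. For large $d$, such quantities are smaller than every fixed power of $\sigma$ used below. Two of these powers are
$$\kappa=\sigma^{30},\qquad\beta=\sigma^{100k}.$$

Let $j_1$ be the largest checkpoint of scale $l$ below $j_0$, so that $(j_0-j_1)\Delta\le\sigma^3$. For each $i\in I$, fix $z_i\in Z_{j_1}(i)$ with $\bar z_i\ge W_{j_1}(p_0,i)-\Delta$.

**Lemma 3** *There is a Borel function $w$ with $-3\le w\le u-\epsilon/2$ and*
$$\bar w=\int\tilde u\,dp_0-m=W_{j_0}(p_0,s_0)+o(1),$$
*with the following property. Put $y_i=z_i-w$, and let $y$ be a convex combination of 0 and the $y_i$. For all $i'\in S\cup E$, $\omega\ge0$ and $0\le q\le p_0$,*
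$$W_{j_0-1}(q,i')\ \ge\ D(q,i')+\int\Big(w-\omega(y-\bar y)-\frac{\omega^2}{4\sigma^4}\Big)dq-o(1).\tag{3}$$

**Proof:** Write $H=\sum_Fc_FF^2$. For each term, choose a Borel function $f$ with values in $[0,2]$ such that $\bar f=F(p_0)+o(1)$ and $F(q)\ge\int f\,dq-o(1)$ for all $q\le p_0$:

- For a linear term, take $\theta_e(s)$.
- For $W_j(\cdot,i)$, take a $\Delta$-optimal member of $Z_j(i)$, namely $z_i$ when $j=j_1$.
- For $V(\cdot,s)$, take $\tilde u_s$, where $u_s$ is $\Delta$-optimal at $(p_0,s)$ and $u_{s_0}=u$. Lemma 2 gives the two requirements.

For $q\ne0$, put
$$f_H=\sum_F2c_F\bar f(f-\bar f),\qquad\Lambda(q)=\frac1{|q|}\sum_Fc_F\Big(\int(f-\bar f)\,dq\Big)^2.$$
Both $F(q)$ and $\int f\,dq$ lie in $[0,2|q|]$, so $F(q)^2/|q|\ge(\int f\,dq)^2/|q|-o(1)$. Expanding,
$$|q|H(q/|q|)\ge|q|H(p_0)+\int f_H\,dq+\Lambda(q)-o(1).$$

Set $w=\tilde u-m+\eta f_H$. Its bounds and its mean follow from $f_H=O(1)$, $\bar f_H=0$ and Lemma 2. Since $K(q/|q|)\supseteq K(p_0)$, inequality (2) gives, for states $i'$,
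$$W_{j_0-1}(q,i')\ge D(q,i')+\int w\,dq+\eta\Lambda(q)-o(1).$$
For entries the same holds by summing (2) over next states and using the convexity of $H$.

Finally, $y_i=z_i-\tilde u+m-\eta f_H$. The functions $z_i$ and $\tilde u$ occur in $\Lambda$ with coefficients at least $\sigma^3$. By Cauchy–Schwarz, $(\int f_H\,dq)^2=O(|q|\Lambda(q))$. Hence $x=\int(y-\bar y)\,dq$ satisfies $x^2=O(\sigma^{-3}|q|\Lambda(q))$, and
$$\eta\Lambda(q)\ge\sigma^4x^2/|q|\ge-\omega x-\omega^2|q|/(4\sigma^4).\qquad∎$$

Our goal is a member of $Z_{j_0}(s_0)$ with mean at least $\bar w+\kappa/4$. This will contradict Lemma 3.

An *exit* is a state outside $C$, an unknown entry, or a pair $(e,s)$ with $e$ almost known and $s\in C$. For the first two kinds, let $\xi_i$ be $D(p_0,i)$ rounded up to a multiple of $\sigma^4$. For pairs, let $\xi_i=0$. In all cases $|\xi_i|\le3$.

**Lemma 4** *Every exit satisfies $\bar y_i\ge\xi_i+2\sigma^3$.*

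**Proof:** We apply (2) with $j=j_1$, whose last two terms cost at most $2\sigma^3+\Delta$. Recall that $V(p,s)\ge D(p,s)+\int\tilde u\,dp$. It suffices to find an additional gain of $5\sigma^3$ in each case.

For a state outside $C$, this last inequality has slack $\sigma$ at $p_0$.

For an unknown entry $e$, average (2) over the posteriors after one play of $e$. Some $\theta_e(s')$ has variance $v>\sigma/N$, and mean $\bar\theta$, say. The outcome $s'$ has probability $\bar\theta$ and moves this mean by $v/\bar\theta$. The corresponding term of $H$ therefore gains at least $v^2/\bar\theta$ in expectation, and no term loses. The gain is at least $\eta\sigma^2/N^2$.

For a pair $(e,s)$, let $p_\zeta$ be $p_0$ conditioned on $\theta_e=\zeta$. Then
$$W_{j_1}(p_0,(e,s))\ge\mathbb E\,W_{j_1}(p_\zeta,s).$$
Indeed, finitely many members of the countable set $Z_{j_1}(s)$ nearly attain the right side. The Borel partition specifying which one to use can be approximated in measure by unions of cells. Almost surely $K(p_\zeta)\supseteq K(p_0)\cup\{e\}$. Averaging (2) and using convexity gives a gain of $\eta$, and $D(p_0,s)=o(1)$. ∎

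Let $\Gamma$ be the set of games that equal the $p_0$-mean on known entries and are within $\sigma^{d/3}$ of it on almost known entries. By Chebyshev's inequality, $p_0(\Gamma)=1-o(1)$. Fix $\theta^*\in\Gamma$. Fix also $u^*\in[0,1]$ with
$$p_0(u>u^*)\le\beta\le p_0(u\ge u^*).$$

Consider one step from $s\in C$, in the game $\theta^*$, with mixed action $x$ against $b$. The step *ends at* the entry played if that entry is unknown, and at the next state otherwise. Let $\alpha_i(x,b)$ be the probability of ending at exit $i$, and put $\alpha=\sum_i\alpha_i$.

Call $x$ *safe* at $s$ if
$$\sum_ax_aD(q,(s,a,b))\ge-\kappa|q|-\beta\qquad\text{for all }b\text{ and all }0\le q\le p_0.$$
Cover the mixed actions by the closed grid cubes of side $\kappa$. Let $X(s)$ consist of the mixed actions that share a cube with a safe one.

The next lemma turns gains on average into gains in individual games. This is needed because the adversary knows the game.

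**Lemma 5** *There are finitely many members of the sets $Z_{j_0-1}(s')$, and a Borel set $\Gamma'\subseteq\Gamma\cap\{u\le u^*\}$ with $p_0(\Gamma')\ge1-\sigma^{40}$, such that the following hold on $\Gamma'$.*

*(a) For each exit $i$ and each $s'\in C$, a chosen $z_{i,s'}\in Z_{j_0-1}(s')$ satisfies*
$$(z_{i,s'}-w)+\sigma^8y_i\ge\sigma^8(\xi_i+\sigma^3).$$

*(b) If $s\in C$, $x\in X(s)$ and $\alpha(x,b)\ge\sigma^8/4$, then chosen functions $z^{a,s'}\in Z_{j_0-1}(s')$ satisfy*
$$\sum_{a,s'}x_a\theta_{(s,a,b)}(s')\,z^{a,s'}(\theta)\ge w(\theta)+3\kappa.$$

**Proof:** Let $Z$ be a uniformly bounded set of Borel functions closed under rational convex combinations, and let $f$ be bounded and Borel. The densities with values in $[0,1]$ are weakly compact in $L^2(p_0)$, so the minimax theorem gives
$$\inf_{z\in Z}\int(f-z)_+\,dp_0=\sup_{0\le q\le p_0}\ \inf_{z\in Z}\int(f-z)\,dq.\tag{4}$$

For (a), use (3) with $y=y_i$ and $\omega=\sigma^8$, together with $D(q,s')\ge-o(1)$. By (4) and Markov's inequality, some $z_{i,s'}$ is at least $w-\sigma^8(y_i-\bar y_i)-\sigma^{12}$ outside a set of measure $o(1)$. Now apply Lemma 4.

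For (b), fix one safe action $x'$ in each cube that contains one, and suppose $\alpha(x',b)\ge\sigma^9$. Put
$$y=\sum_i\alpha_i(x',b)y_i,\qquad Q(q)=\sum_ax'_aW_{j_0-1}(q,(s,a,b))-\int w\,dq.$$
On entries that are not unknown, replacing $\theta_e$ by $\theta^*_e$ changes $W_{j_0-1}(q,e)$ and $D(q,e)$ by $o(1)$. Since $D(p_0,s')=o(1)$ on $C$, safety at $q=p_0$ and Lemma 4 give
$$\bar y\ge2\sigma^{12}-\kappa-\beta-o(1)\ge\sigma^{12}.$$

Using $z_i$ at exits, and (3) with $\omega=0$ at states of $C$, we obtain
$$Q(q)\ge\int y\,dq-o(1).$$
Safety and (3) with $\omega=\sigma^{16}$ give
$$Q(q)\ge-\sigma^{16}\int(y-\bar y)\,dq-(\sigma^{28}/4+\kappa)|q|-\beta-o(1).$$
Adding $\sigma^{16}$ times the first bound to the second yields $Q(q)\ge2\sigma^{29}|q|-\beta-o(1)$. By (4), suitable $z^{a,s'}$ give at least $w+\sigma^{29}$ under $x'$, outside a set of measure $2\beta\sigma^{-29}$.

Passing between $x$ and $x'$ in one cube changes this payoff, and $\alpha$, by at most $k\kappa$. This proves the inequality in (b). There are at most $Nk\sigma^{-30k}$ choices of state, cube and $b$. All exceptional sets together thus have measure at most $\sigma^{40}$. ∎

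## 6 Local Analysis: A Finite Game

Let $g(s)$ be a multiple of $\sigma$ within $\sigma$ of $r(s)-u^*+\epsilon/4$.

For each entry $e$ that is not unknown, we define a set $\mathcal P_e$ of distributions. Its members vanish where $\theta_e^*$ does. Each other coordinate lies in a fixed closed interval of length $3\sigma^{40}$ that contains $[\theta^*_e(s')-\sigma^{40},\theta^*_e(s')+\sigma^{40}]$ and whose endpoints are multiples of $\sigma^{40}$. Since positive coordinates of $\theta^*$ are at least $\gamma$,
$$|P(s')-P'(s')|\le\sigma^{38}P(s')\qquad\text{for }P,P'\in\mathcal P_e.\tag{5}$$

Extend each $v\in\mathbb R^C$ to exits by $v(i)=\xi_i$. For $\mu>0$, put $\Phi_v(e)=\xi_e$ if $e$ is unknown, and otherwise
$$\Phi_v(e)=\max_{P\in\mathcal P_e}\sum_{s'}P(s')v(s')+\mu\cdot\mathbf 1\{e\text{ is almost known}\}.$$
Thus $\mu$ is a bonus for each sample of an almost known entry. For $\lambda>0$, let $v_{\mu,\lambda}$ solve
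$$v(s)=\mathrm{clip}_{[-\beta^2,0]}\ \max_{x\in X(s)}\min_b\frac{\lambda g(s)+\sum_ax_a\Phi_v(s,a,b)}{1+\lambda}\qquad(s\in C),\tag{6}$$
where an empty maximum is $-\infty$. The right side is a contraction, so there is exactly one solution.

**Lemma 6** *The limit $v_\mu=\lim_{\lambda\to0}v_{\mu,\lambda}$ exists. There is an integer $c_3=O(1)$ such that, with $\mu_0=\sigma^{c_3}$:*

*(a) the statement "$v_\mu\ge-\beta^2/2$ on $C$" holds for all $\mu\in(0,\mu_0]$ or for none;*

*(b) if $1/\mu$ is an integer, then $\|v_{\mu,\lambda}-v_\mu\|_\infty\le2\lambda^{1/c_3}/(\sigma\mu)$.*

**Proof:** Equation (6) is a first-order formula with $O(1)$ variables and $\sigma^{-O(1)}$ polynomials. These have degree $O(1)$ and integer coefficients of size $\sigma^{-O(1)}$. A bounded semialgebraic function has a limit at 0, and the limit is defined by a formula of the same kind. Theorem 4 in the appendix gives (a).

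For a positive integer $j$, the set $\{\lambda:\|v_{\mu,\lambda}-v_\mu\|_\infty\le1/j\}$ contains all small $\lambda$. By the same theorem it contains $(0,(\sigma\mu/j)^{c_3}]$. Take $j=\lfloor\sigma\mu\lambda^{-1/c_3}\rfloor$ to get (b), which is trivial if this integer is 0. ∎

**Lemma 7** *For all $\mu\in(0,\mu_0]$, we have $v_\mu\ge-\beta^2/2$ on $C$.*

**Proof:** By Lemma 6 we may take $\mu=\mu_0$. Fix $s\in C$ and a policy $\pi$. Define $D_\pi$ like $D$, with $U_\pi$ in place of $U$. We show that $D_\pi(p_0,s)\le v_\mu(s)+o(1)$, uniformly in $\pi$. This suffices because $D(p_0,s)\ge-o(1)$.

*The adversary's policy.* Apply Lemma 9 of the appendix to $v_{\mu,\lambda}$, with inputs $-g(s_t)$ and an arbitrarily small tolerance $\delta$. It produces numbers $\lambda_t$ and $\varphi_t\le0$. Write $v_t=v_{\mu,\lambda_t}$, and let $x_t$ be the mixed action of $\pi$. At step $t$:

- If $\varphi_t<-1$ or $v_t(s_t)=0$, stop and *quit*.
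- Otherwise, if $x_t\notin X(s_t)$, stop and *punish*.
- Otherwise, play $b$ with $\sum_ax_{t,a}\Phi_{v_t}(s_t,a,b)\le v_t(s_t)-\lambda_tg(s_t)$, which exists by (6). Stop if the step ends at an exit.

This defines a deterministic $\rho$, extended arbitrarily after stopping. Let $i_t$ be the current state or the exit reached. Let $n_t$ count the plays of almost known entries before step $t$. By Lemma 9(c), the stopped process
$$Y_t=v_t(i_t)-\varphi_t+\mu n_t$$
is a supermartingale in the game $\theta^*$, with $Y_1\le v_\mu(s)+2\delta$. As $Y_t\ge-3+\mu n_t$, we get $\mathbb E\,n_t\le4/\mu$ for all $t$.

*Little is learned before stopping.* Truncate at a time $t$ and apply Lemma 1(b), which also holds for $D_\pi$. Group together the outcomes of a final unknown entry, so that $h$ ends at that entry and its term is bounded by $D(\Pr_\theta(h)p_0,e)$.

For $\theta\in\Gamma$, the plays under $\theta$ and $\theta^*$ can be coupled so that they separate only at almost known entries, with probability $o(1)$ at each. Hence
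$$\sum_h|{\Pr}_\theta(h)-{\Pr}_{\theta^*}(h)|\le o(1)\cdot4/\mu=o(1).$$
By Lipschitz continuity, we may replace $\Pr_\theta(h)p_0$ by $\Pr_{\theta^*}(h)p_0$ at total cost $o(1)$. It remains to bound the continuation at $p_0$ after each $h$.

*Quit or exit.* After quitting, the continuation is at most $D(p_0,s_h)=o(1)$, and $Y_t\ge0$. At an exit $i$, it is at most $D(p_0,i)\le\xi_i\le Y_t$.

*Punishment.* The agent's action is unsafe, as witnessed by some $b$ and $q$. Split $p_0$ into $p_0-\sigma\kappa q$ and $\sigma\kappa q$, and play $b$ on the second part. By Lemmas 1 and 2, the continuation is at most
$$o(1)+4\sigma^2\kappa^2|q|/\eta-\sigma\kappa(\kappa|q|+\beta)\le-\beta^2\le Y_t.$$

*Not yet stopped.* Let $\omega_h$ be the conditional probability under $\theta^*$ of later stopping or later playing an almost known entry. On the complementary event only known entries are played. So that event has the same probability under $p_0$-almost every game. On it, Lemma 9(b) bounds the upper limit of the average reward by $u^*-\epsilon/8$.

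Let $q$ be the restriction of $p_0$ to $\{u\ge u^*\}$, so that $|q|\ge\beta$. Continuing with $\rho$ shows that $D_{\pi|h}(q,s_h)\le-\epsilon|q|/8+4\omega_h$. Split off $\sigma^2q$. The continuation is at most
$$o(1)+\sigma^2|q|(4\sigma^2/\eta-\epsilon/8)+4\omega_h\le-\beta^2+4\omega_h\le Y_t+4\omega_h.$$

As $t\to\infty$, the sum of $\Pr_{\theta^*}(h)\omega_h$ over these histories tends to 0. Indeed, the probability of stopping at a finite time after $t$ vanishes, and almost known entries are almost surely played finitely often before stopping. Hence $D_\pi(p_0,s)\le Y_1+o(1)$. Let $\delta\to0$. ∎

The agent does not know which member of $\mathcal P_e$ is true. A slightly convex change of scale removes the need to know. For $v\in[-\beta^2,0]^C$, define, on both $C$ and the exits,
$$\hat v(i)=v(i)+\sigma^{37}\sum_{s'\in C}|v(i)-v(s')|.$$
Then $v\le\hat v\le v+\kappa$, and the map $v\mapsto\hat v$ is 2-Lipschitz.

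**Lemma 8** *Let $v=v_{\mu,\lambda}$, suppose $v(s)>-\beta^2$, and let $x$ attain the maximum in (6). Let $P$ be a game with $P_e\in\mathcal P_e$ for every $e$ that is not unknown. Against any $b$, the end $i$ of the step satisfies*
$$\mathbb E_P\,\hat v(i)\ge\hat v(s)-\lambda(g(s)+2\sigma)-2\mu\Pr(\text{an almost known entry is played}).$$

**Proof:** Let $\chi$ be the last probability, and let $P^+$ attain the maxima in $\Phi_v$. By (6),
$$\mathbb E_{P^+}[v(i)-v(s)]\ge-\lambda(g(s)+\sigma)-\mu\chi.$$
In the sum defining $\hat v$, bound each term with $s'\ne s$ by a tangent at $v(s)$. For some $a_0$ independent of $i$, with $|a_0-1|\le N\sigma^{37}$, this gives
$$\hat v(i)-\hat v(s)\ge a_0(v(i)-v(s))+\sigma^{37}|v(i)-v(s)|.$$
By (5), replacing $P$ by $P^+$ changes the expectation of the first term by at most $2\sigma^{38}\mathbb E_P|v(i)-v(s)|$. The second term absorbs this, and the claim follows. ∎

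## 7 The Algorithm and Its Analysis

Choose $\ell$ with $2^{-\ell}\le\Delta$, and at least as large as every order, of cells or of advice, needed by the $z_i$ and the functions of Lemma 5. This choice does not depend on $M$.

Given $M$, put $\mu=\kappa^2\mu_0/M$. Apply Lemma 9 to the vector $(v_{\mu,\lambda},\hat v_{\mu,\lambda})$, with inputs $g(s_t)+2\sigma$ and tolerance $\beta^2/4$. By Lemma 6(b), the resulting constant $L$ is $(M/\sigma)^{O(1)}$. We fix $c_0$ so that $L\le(M/\Delta)^{c_0}$. Write $v_t=v_{\mu,\lambda_t}$. By Lemmas 7 and 9(a), $v_t>-\beta^2$ on $C$ until $\varphi_t$ falls below $-1$.

To *adopt* $z\in Z_{j_0-1}(s')$ means to switch permanently, at $s'$, to an advised policy that guarantees $z$. To adopt $z_e$ or $z_{(e,s)}$ means to adopt the component selected by the next state or by the advice, respectively.

The algorithm starts at $s_0$. Until it adopts a function, it does the following at step $t$ in state $s\in C$:

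1. If $\varphi_t<-1$, adopt 0.
2. Otherwise, if an almost known entry $e$ has been played $M$ times, put $i=(e,s)$. Adopt $z_i$ with probability $\sigma^8/(1+\sigma^8)$, and $z_{i,s}$ with the remaining probability.
3. Otherwise, play a maximizer $x$ of (6) for $v_t$. Observe $a,b,s'$ and compute $\alpha_i=\alpha_i(x,b)$.
   - (a) If $\alpha\ge\sigma^8/4$, adopt $z^{a,s'}$ from Lemma 5(b).
   - (b) If $\alpha<\sigma^8/4$ and the step ended at an exit $i$, adopt $z_i$.
   - (c) Otherwise, for each exit $i$, adopt $z_{i,s'}$ with probability $\alpha_i/(\sigma^8(1-\alpha))$. With the remaining probability, continue.

Rule 3(c) compensates for rule 3(b) in those games where the exit is unfavorable.

**Proof of Theorem 3:** Fix $\theta\in\Gamma'$. Let the label be any game in the same order-$\ell$ cell, and let the true game $P\in\Theta_\gamma$ be within $\Delta$ of the label. Every step function we may adopt has the same value at the label as at $\theta$. Also $\|P-\theta\|\le2\Delta$, so Lemma 8 applies to $P$. Fix $\rho$. All functions below are evaluated at $\theta$.

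Define the *promise* to be $\kappa+\hat v_t(s_t)+\varphi_t$ before adoption, and $z-w$ after adopting the step function $z$. Before adoption it is at most $2\kappa$. Let $Y_t$ be the promise plus $2\mu n_t$, where $n_t$ counts earlier plays of almost known entries under rule 3. We claim that $Y_t$ is a submartingale.

Rule 1 raises the promise, because $2\kappa-1\le-w$. Rules 2 and 3(a) give an expected promise of at least $2\kappa$, by Lemma 5.

For rules 3(b) and 3(c), first pretend that the new promise is $\kappa+\hat v_{t+1}(i)+\varphi_{t+1}$ wherever the step ends. By Lemmas 8 and 9(c), the expectation of $Y_t$ then does not fall. The true promise differs from the pretended one in two cases for each exit $i$.

- The exit occurs, with probability $\alpha_i(1+O(\sigma^{38}))$. The expected difference is at least $y_i-\xi_i-2\kappa-o(1)$.
- Rule 3(c) adopts some $z_{i,s'}$, with probability $\alpha_i\sigma^{-8}(1+O(\sigma^{38}))$. By Lemma 5(a), the difference is at least $\sigma^8(\xi_i+\sigma^3-y_i)-2\kappa$.

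The two contributions sum to at least $\alpha_i(\sigma^3-O(\sigma^{22}))\ge0$. This proves the claim.

Initially $Y_1\ge\kappa-2\beta^2$. By rule 2, $2\mu n_t\le2\mu|E|M\le\kappa/4$. So the expected promise in force at every step is at least $\kappa/2$.

If the first $t$ steps are played under rule 3, Lemma 9(b) shows that their total reward is at least
$$t(u^*-\epsilon/4-4\sigma)-L\ \ge\ t(w+2\kappa)-L.$$
Here we used $w\le u-\epsilon/2$ and $u\le u^*$. After adoption, the expected reward is at least $z$ per step, less $(j_0-1)(M/\Delta)^{c_0}$ in total. Each step is thus credited with at least $w$ plus its promise, and
$$T\cdot R_T\ge T\big(w(\theta)+\kappa/2\big)-j_0(M/\Delta)^{c_0}.$$

This holds for every $\theta\in\Gamma'$ and every label in its cell, while 0 is guaranteed for all labels. Take the supremum of these guarantees on each cell and round down to a rational. We obtain $z\in Z_{j_0}(s_0)$ with $z\ge w+\kappa/3$ on $\Gamma'$ and $z\ge w-1$ everywhere. Therefore $W_{j_0}(p_0,s_0)\ge\bar w+\kappa/4$, which contradicts Lemma 3. ∎

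It remains to replace advice by estimates. We regard the successive outcomes of each entry as drawn in advance. Let $\hat P_e$ be the empirical distribution of the first $M$ outcomes of $e$. Its accuracy does not depend on either player's policy.

**Proof of Theorem 1:** We use randomized rounding, as in [10]. Put $n'=\lceil N|E|/\epsilon\rceil$ and $M=n'^3J^2$. The agent takes a grid of side $\Delta$ and shifts it, in all coordinates, by a uniformly chosen element of $\{0,\Delta/n',\dots,(n'-1)\Delta/n'\}$.

Fix $P\in\mathcal C$. Each of its $N|E|$ coordinates is at distance less than $\Delta/(2n')$ from a grid line for at most one shift. By Chebyshev's inequality, with probability at least $1-2\epsilon$, every $\hat P_e$ lies in the same grid box as $P_e$.

For each $e$ and each box meeting $\mathcal C_e$, choose a representative in their intersection. Since $\mathcal C$ is a product class, the games built from representatives form a finite subset $\mathcal C'\subseteq\mathcal C$. By (1), Theorem 3 and the minimax theorem, some $z\in Z_J(s)$ satisfies $z\ge G_\pi-2\epsilon$ on $\mathcal C'$.

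The policy $\pi'$ runs the advised policy for $z$. It computes the advice on $e$ from the representative of the box containing $\hat P_e$, and plays arbitrarily if there is none. When all boxes are correct, the play coincides with that under the label $\theta\in\mathcal C'$ representing $P$, and $\|\theta-P\|\le\Delta$. So for $T\ge J(M/\Delta)^{c_0}/\epsilon$, the claim holds with loss $5\epsilon$. Rescale $\epsilon$. ∎

**Proof of Theorem 2:** Every game lies in some $\Theta_\gamma$, so $p(\Theta_\gamma)\ge1-\epsilon/2$ for some $\gamma$. By Lemma 1(a), it suffices to attain accuracy $\epsilon/2$ for $p$ conditioned on $\Theta_\gamma$. This conditioning preserves independence. Apply Theorem 3 with accuracy $\epsilon'=\epsilon/10$, and choose $z\in Z_J(s)$ with $\int z\,dp\ge U(p,s)-2\epsilon'$.

For a general prior, use as advice the order-$\ell$ cell of the vector $\hat P_e+M^{-1/4}(1,\dots,1)$. Cells are closed from below, so for each fixed $P$ this advice is correct with probability tending to 1 as $M\to\infty$. Since $\ell$ does not depend on $M$, dominated convergence gives an $M$ for which the average error probability is at most $\epsilon'$. Take $T_0=J(M/\Delta)^{c_0}/\epsilon'$.

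For an independent prior, use the shifted grid and the polynomial $M$ of the previous proof, with $\epsilon'$ in place of $\epsilon$. Draw each representative privately from the law of $\theta_e$ conditioned on its box. The label representing $P$ is then within $\Delta$ of $P$, and by independence it has law $p$. With the same formula for $T_0$, the return is at least $\int z\,dp-3\epsilon'$ for all $T\ge T_0$. ∎

## 8 Conclusion

Traps and an adversary who hides information can reduce what a learner obtains. On product classes and under independent priors, with the numbers of states and actions fixed, they cannot delay the attainable return by more than a polynomial. Under every prior, one policy attains that return to any prescribed accuracy at all large horizons.

Our bounds count steps of play. The proof selects its continuation policies nonconstructively, and we make no claim about the cost of computing them. We have not estimated the degree $c(N,k)$, which must be at least exponential in $N$. We also leave open the cases where payoffs or the adversary's actions are unobserved.

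## A Algebraic Thresholds and Varying Discount Rates

**Theorem 4** *Let a subset of $\mathbb R$ be defined by a first-order formula with at most $v$ variables and at most $Q\ge2$ polynomials, of degree at most $v$ and with integer coefficients bounded by $Q$. For some $c$ depending only on $v$, the set either contains $(0,Q^{-c}]$ or is disjoint from it.*

Indeed, quantifier elimination [2, Theorem 14.16] describes the set by the signs of univariate integer polynomials. Their degrees are bounded, and their coefficients are bounded by a fixed power of $Q$. Cauchy's bound excludes small positive roots.

The following is a quantitative form of the construction of Mertens and Neyman [14].

**Lemma 9** *Let $c,Q\ge1$ and $0<\sigma,\delta\le\frac12$. Suppose vectors $v_\lambda$ and $v$ satisfy $\|v_\lambda-v\|_\infty\le Q\lambda^{1/c}$. Put $Q'=600cQ/(\sigma^2\delta)$ and $L=(Q'/\delta)^c$. There is a rule that computes $\lambda_t>0$ and $\varphi_t\le0$ from inputs $g_1,\dots,g_{t-1}\in[-2,2]$, with $\varphi_1=-\delta$, such that whenever $\varphi_1,\dots,\varphi_t\ge-1$:*

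*(a) $\|v_{\lambda_t}-v\|_\infty\le\delta$;*

*(b) $\sum_{j\le t}(g_j+\sigma)\ge-L$;*

*(c) $\varphi_{t+1}-\varphi_t\ge\lambda_tg_t+\|v_{\lambda_{t+1}}-v_{\lambda_t}\|_\infty$.*

**Proof:** Put $x_t=L+\sum_{j<t}(g_j+\sigma)$ and $f(x)=-Q'x^{-1/c}$. Divide time into blocks. A block that starts at value $x$ has length $\lceil\sigma x/100\rceil$ and uses $\lambda=f'(x)$ throughout. Let $\varphi_t$ be $f(x_t)$ minus $\sigma\lambda/2$ for each earlier step of the current block.

If $\varphi\ge-1$ at the start of a block, then $x^{1/c}\ge Q'$. Hence $\lambda\le1/x$, which gives (a). Also $x\ge100/\sigma$, so $x_t$ moves by at most $\sigma x/20$ during the block. In particular it stays positive, which gives (b).

Over this range, $f'$ differs from $\lambda$ by at most $\sigma\lambda/8$. Thus $f(x_{t+1})-f(x_t)\ge\lambda(g_t+\sigma/2)$, which gives (c) inside the block. At the end of the block, $\varphi$ gains a further amount of at least
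$$\sigma^2x\lambda/200\ge3Qx^{-1/c}.$$
The next rate is at most $2/x$, so this gain covers the change in $v_\lambda$. ∎
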